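# Metric Inequalities Govern Minimum Mean Cycle Cancelling for Multicommodity Flows with Well-Conditioned Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ouorou and Mahey asked whether their minimum mean cycle cancelling method for convex multicommodity flows is polynomial. We answer network by network, for smooth nondecreasing costs that are strongly convex wherever they increase, with condition number $\kappa$. The answer depends on a number $B$ which measures the coefficients of the irredundant metric inequalities of the network. The method converges linearly, using at most $\kappa^2B^2$ iterations per bit of accuracy, up to a factor polynomial in the size of the network. Conversely, every network with $B>1$ has an instance with $\kappa=1$ that needs $B^2/8$ iterations to halve its error.

Since $B=1$ whenever the cut condition is sufficient, the multiflow theorems of Hu, Okamura, Seymour and Guenin become convergence theorems. On their networks, cancelling cycles against squared overloads decides capacitated feasibility in polynomial time. Kleinrock's delay is minimized there in polynomially many iterations when the ratio of the capacities and the initial congestion are polynomially bounded. In both settings we find all demand graphs for which the method is polynomial on every directed, or every undirected, network.

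**Key words:** multicommodity flows, cycle cancelling, metric inequalities, cut condition, linear convergence.

## 1 Introduction

For a single commodity, cancelling minimum mean cycles is a polynomial algorithm. Goldberg and Tarjan [4] proved this for linear costs, and Karzanov and McCormick [12] for convex ones. Ouorou and Mahey [18] carried the method over to several commodities sharing a convex cost, with message routing as their application. Their method, CCM, visits the commodities in turn and cancels one minimum mean cycle for each. They observed that one cancellation may undo the progress of other commodities, and left the existence of a polynomial bound open.

The problem itself is tractable by other means. For quadratic costs there is even a strongly polynomial algorithm [2]. What is in question is the power of rerouting one commodity at a time. Related descent methods converge linearly [13, 23], at a rate which depends on a Hoffman constant. General estimates of such constants go through the subdeterminants of the constraint matrix, and these are exponential already for two undirected commodities (Remark 2). Directed two-commodity flow is moreover as hard as linear programming [9].

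A separate literature asks when given demands can be routed within given capacities. The metric inequalities are necessary and sufficient [8, 17], and for many classes of networks the cuts, or a few other small metrics, are enough [20, Part VII]. Directed cut conditions are studied in [3].

Our aim is to show that this theory determines the speed of CCM. We attach to a network its *metric index* $B$, which does not depend on costs, capacities or demands. For the regular costs of section 2, CCM needs $\kappa^2B^2$ iterations per bit, up to a polynomial factor, and the factor $B^2$ is necessary on every network. Thus a max-flow min-cut theorem for a class of networks implies that CCM is polynomial on that class whenever $\kappa$ is polynomially bounded. The method need not know the theorem, an embedding, or any cut. We know of no earlier bound, polynomial in the size of these networks and in $\log(1/\varepsilon)$, for a method that reroutes one commodity at a time.

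If only the demand graph is fixed, CCM is polynomial on all networks exactly in the following cases, and can be exponential in all others.

| Cost | Directed networks | Undirected networks |
|---|---|---|
| Squared overload | a common origin or a common destination | no three disjoint pairs |
| Delay, with polynomially bounded capacity ratio and initial congestion | two groups, each with a common origin or a common destination | no three disjoint pairs |

Several ideas are borrowed. The index $B$ is an analogue of the vertex-facet distance that Beck and Shtern [1] use for a Frank-Wolfe method. A polynomial rate derived from combinatorial structure appears in [14] for sums of base polytopes. Schneur and Orlin [19] already cancelled cycles against a quadratic overload penalty. Proposition 4 is a perturbed form of the counting argument of [4].

Section 2 states the problem and the method. Section 3 defines $B$ and proves a quantitative optimality criterion. Sections 4 and 5 give the upper and lower bounds. Section 6 lists polynomial cases, and section 7 classifies the demand graphs.

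## 2 The Problem and the Method

A *network* consists of a digraph $G=(V,E)$ with $m$ nodes and $n$ arcs, a set $J\subseteq E$ of *links*, and $K$ pairs $(s_k,t_k)$ of distinct nodes, each joined by a directed path. Paths are always simple. The pairs form the *demand graph*. Arcs outside $J$ are *free*: they have no cost and no capacity.

A *directed network* has $J=E$. An *undirected network* comes from an undirected graph. Each edge $uv$ is replaced by a link $(a,b)$ between two new nodes and four free arcs $(u,a),(v,a),(b,u),(b,v)$, so that both directions load the same link.

Given demands $r_k\ge0$, a *flow* is $x=(x_1,\dots,x_K)$, where $x_k\ge0$ is an $s_k$-$t_k$ flow of value $r_k$. Its *load* is $\xi=\sum_kx_k$. The problem is

$$\text{minimize}\quad f(x)=\sum_{j\in J}f_j(\xi_j),$$

and $f^*$ denotes the infimum. Each $f_j$ is nonnegative, nondecreasing, convex and continuously differentiable. It is defined on $[0,\infty)$, or on an interval $[0,c_j)$ at whose end it tends to infinity. We write $w_j(x)=f_j'(\xi_j)$ for links and $w_j(x)=0$ for free arcs.

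Fix an initial flow $x^0$ of finite cost. The costs are *regular*, with constants $0<\sigma\le\Lambda$, if for every link:

- **(R1)** $f_j'(b)-f_j'(a)\ge\sigma(b-a)$ whenever $a<b$ and $f_j'(a)>0$;
- **(R2)** $f_j'$ is $\Lambda$-Lipschitz on the interval where $f_j\le f(x^0)$.

We put

$$\kappa=\Lambda/\sigma,\qquad R=f(x^0)+\|w(x^0)\|_\infty^2/\sigma .$$

**Examples.** The *overload cost* for capacities $c_j\ge0$ is $f_j(\xi_j)=\frac12(\xi_j-c_j)_+^2$. It is regular with $\sigma=\Lambda=1$ whatever the capacities, and $R\le3f(x^0)$.

Kleinrock's *delay* is $f_j(\xi_j)=\xi_j/(c_j-\xi_j)$, for which $f_j''=2(1+f_j)^3/c_j^2$. Let $U=\max_jc_j/\min_jc_j$ and $\rho=\max_j\xi^0_j/c_j$. We call $1/(1-\rho)$ the initial congestion. Since $1+f(x^0)\le n/(1-\rho)$, we may take $\sigma=2/\max_jc_j^2$ and obtain

$$\kappa\le \frac{U^2n^3}{(1-\rho)^3},\qquad R\le\frac{n+U^2}{(1-\rho)^4}.\tag{1}$$

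The *residual graph* of commodity $k$ contains every arc $j$, with cost $w_j(x)$, and the reverse of every arc with $x_{kj}>0$, with cost $-w_j(x)$. The *absolute mean* $\lambda_k(x)$ is the least $\lambda\ge0$ such that all its cycles have mean cost at least $-\lambda$. Let $\lambda(x)=\max_k\lambda_k(x)$. By shortest path duality, there are node potentials for which all residual arcs have reduced cost at least $-\lambda_k(x)$. Equality then holds along every cycle of mean $-\lambda_k(x)$.

**Cancelling Cycles Method (CCM) [18].** The commodities are visited in cyclic order, one per iteration. A visit to commodity $k$ proceeds as follows.

1. If $\lambda_k(x)=0$, do nothing, and put $\alpha=0$.
2. Otherwise take any residual cycle $\gamma$ of mean cost $-\lambda_k(x)$.
3. Push flow of commodity $k$ around $\gamma$. Stop at the first amount $\alpha$ at which a backward arc is emptied of commodity $k$, or some marginal cost has changed by $\lambda_k(x)$.

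Step 3 is the rule (13)–(15) of [18]. The amount is finite, because $w\ge0$ forces a negative cycle to have a backward arc. Part (b) below is from [18].

**Proposition 1** *For regular costs, a visit to commodity $k$*

*(a) decreases $f$ by at least $\sigma\alpha^2/2$;*

*(b) does not increase $\lambda_k$;*

*(c) changes each marginal cost, and each $\lambda_p$ with $p\ne k$, by at most $\Lambda\alpha$.*

**Proof.** Assume $\lambda=\lambda_k(x)>0$. Let $\psi_j(u)\in[0,\lambda]$ be the absolute change of the marginal cost of $j\in\gamma$ after $u\le\alpha$ units have been pushed. At that moment $f$ decreases at the rate $\sum_{j\in\gamma}(\lambda-\psi_j(u))$.

Some backward arc $i$ has $w_i(x)\ge\lambda$, so its marginal cost stays positive for $u<\alpha$. By (R1) and continuity,

$$\lambda-\psi_i(u)\ge\psi_i(\alpha)-\psi_i(u)\ge\sigma(\alpha-u).$$

Integration gives (a).

For (b), keep the potentials of $x$. After the push, the residual arcs along $\gamma$ have reduced costs in $[-\lambda,0]$ and their reverses in $[0,\lambda]$. All other reduced costs are unchanged.

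By (a), every iterate has cost at most $f(x^0)$, so (R2) applies. The residual graph of $p\neq k$ keeps its arcs, and (c) follows. $\square$

If $T$ consecutive iterations push a total amount $D$ and decrease $f$ by $\Delta$, then (a) and the Cauchy-Schwarz inequality give

$$D^2\le 2T\Delta/\sigma.\tag{2}$$

## 3 A Quantitative Optimality Criterion

A *length function* is a vector $\ell\in\mathbb R_+^J$, extended by zero to the free arcs. Let $d_k(\ell)$ be the distance from $s_k$ to $t_k$. The *excess* of a path $P$ of commodity $k$ is

$$\operatorname{ex}_\ell(P)=\ell(P)-d_k(\ell)\ge0 .$$

Demands $r$ are *routable* within capacities $c$ if some flow has $\xi_j\le c_j$ on all links. By [8, 17], this holds exactly when every length function satisfies its *metric inequality*

$$\langle\ell,c\rangle\ge\sum_kr_kd_k(\ell).$$

Consider the pointed polyhedral cone

$$\mathcal C=\{(\ell,\delta)\in\mathbb R^J\times\mathbb R^K:\ \ell\ge0,\ \ \delta_k\le\ell(P)\text{ for all }k\text{ and all }s_k\text{-}t_k\text{ paths }P\}.$$

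Its constraints have the normals $(e_j,0)$ and $(\chi_P,-e_k)$, where $\chi_P$ is the incidence vector of $P$ on $J$. An extreme ray with $\ell\ne0$ has $\delta=d(\ell)$, since $(\ell,\delta)=(\ell,d(\ell))+(0,\delta-d(\ell))$. We call such an $\ell$ an *extreme metric*. The extreme metrics give the irredundant metric inequalities.

**Definition.** The *metric index* of the network is the least $B\ge1$ such that

$$\|\ell\|_\infty\le B\operatorname{ex}_\ell(P)$$

for every extreme metric $\ell$ and every path $P$, of any commodity, with positive excess.

By Cramer's rule an extreme metric can be scaled to have integer entries at most $(n+K)!$. Hence $B\le(n+K)!$. Multiflow theorems give far better bounds.

**Proposition 2** *Let $b\ge1$ be an integer. Suppose that, for all $c,r\ge0$, the metric inequalities of the length functions with values in $\{0,\dots,b\}$ imply routability. Then $B\le b$. In particular, $B=1$ if the cut condition is sufficient for all $c,r\geq 0$.*

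**Proof.** Let $\mathcal C'\subseteq\mathcal C$ be generated by the vectors $(\ell,d(\ell))$ of these length functions, together with all $(e_j,0)$ and $(0,-e_k)$. If $(c,-r)$ has a nonnegative product with all these generators, then $r$ is routable within $c$. Its product with every vector of $\mathcal C$ is then nonnegative. By Farkas' lemma, $\mathcal C'=\mathcal C$.

So every extreme metric is proportional to a vector with values in $\{0,\dots,b\}$, whose positive excesses are at least 1. Finally, a cut inequality follows from the metric inequality of the incidence vector of the cut. $\square$

The next proposition is the key step. It says that nearly shortest paths become exactly shortest after a small decrease of the lengths.

**Proposition 3** *Let $w$ be a length function and $\mathcal S$ a finite set of paths, each assigned to a commodity. There is a length function $w'\le w$ for which all paths of $\mathcal S$ are shortest, and*

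$$\|w-w'\|_\infty\le B\sum_{P\in\mathcal S}\operatorname{ex}_w(P).$$

**Proof.** Decompose $(w,d(w))$ along the extreme rays of $\mathcal C$. This gives $w=\sum_\ell\mu_\ell\ell$ and $d(w)\le\sum_\ell\mu_\ell d(\ell)$, with $\mu_\ell\geq0$ and each $\ell$ an extreme metric. Therefore

$$\operatorname{ex}_w(P)\ge\sum_\ell\mu_\ell\operatorname{ex}_\ell(P)\quad\text{for every path }P.$$

Call $\ell$ *good* if all paths of $\mathcal S$ are $\ell$-shortest, and let $w'$ be the sum of the good terms. All paths of $\mathcal S$ are $w'$-shortest. Any other $\ell$ satisfies $\|\ell\|_\infty\le B\sum_{P\in\mathcal S}\operatorname{ex}_\ell(P)$. Multiply by $\mu_\ell$ and add. $\square$

Theorem 1 of [18] states that $x$ is optimal when $\lambda(x)=0$. We can now bound the error by the square of $\lambda(x)$, independently of the demands.

**Theorem 1** *Under (R1), every flow $x$ of finite cost satisfies*

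$$f(x)-f^*\le C_1\lambda(x)^2/\sigma,\qquad\text{where } C_1=2m^4n(n+K)^2B^2.\tag{3}$$

**Proof.** Write $w=w(x)$ and $\lambda=\lambda(x)$, and decompose each $x_k$ into paths and directed cycles. The reverse of such a cycle is residual, so the cycle has length at most $m\lambda$. A shortest path followed by the reverse of a path $P$ of the decomposition is a closed residual walk. Hence

$$\operatorname{ex}_w(P)\le2(m-1)\lambda.\tag{4}$$

Obtain $\tilde w$ from $w$ by setting to zero all entries not exceeding $m\lambda$. The cycles of the decomposition now have length zero. Its paths have excess at most $(m+2)(m-1)\lambda$.

Choose a set $\mathcal S$ of at most $n+K$ of these paths whose vectors $(\chi_P,-e_k)$ span the vectors of all of them. Apply Proposition 3 to $\tilde w$ and $\mathcal S$. It gives $0\le w'\le\tilde w$ with

$$\|w-w'\|_\infty\le m\lambda+B(n+K)(m+2)(m-1)\lambda\le2m^2(n+K)B\lambda.\tag{5}$$

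The $w'$-excess of $P$ is a linear function of $(\chi_P,-e_k)$, so it vanishes for every path of the decomposition. Thus $\langle w',\xi\rangle=\sum_kr_kd_k(w')$. It follows that $\langle w',\zeta-\xi\rangle\ge0$ for the load $\zeta$ of any flow.

We claim that, for every link,

$$f_j(\zeta_j)-f_j(\xi_j)\ge w'_j(\zeta_j-\xi_j)-\frac{(w_j-w'_j)^2}{2\sigma}.$$

For $\zeta_j\ge\xi_j$ this follows from convexity and $w'_j\le w_j$. For $\zeta_j<\xi_j$, condition (R1) and $w'_j\ge0$ give

$$f_j'(\xi_j-u)\le(w_j-\sigma u)_+\le w'_j+(w_j-w'_j-\sigma u)_+ ,$$

and we integrate over $0\le u\le\xi_j-\zeta_j$.

Summing over the links gives $f(x)-f^*\le\|w-w'\|_2^2/(2\sigma)$. Now use (5). $\square$

## 4 The Rate of the Cancelling Cycles Method

Two difficulties remain. A step can be very short because it empties an arc, and other commodities can raise $\lambda_k$. We handle both by considering *windows* of $T_0=K(nm+1)$ consecutive iterations.

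**Proposition 4** *Let the costs be regular. If a window leads from $x$ to $x'$ and pushes a total amount $D$, then*

$$\lambda(x')\le\tfrac12\lambda(x)+2(m+1)\Lambda D.$$

**Proof.** Put $\omega=\Lambda D$. By Proposition 1(c), the total variation of each marginal cost during the window is at most $\omega$.

Fix $k$ and number its visits $0,\dots,nm$. Let $l(i)$ be its absolute mean just before visit $i$. Let $a(i)$ be the absolute mean of the same residual graph under the *frozen* costs $w(x)$. Then $|a(i)-l(i)|\le\omega$ and $a(0)=\lambda_k(x)$.

We claim that for every $i\le nm-n$ there is $i'\in[i,i+n]$ with

$$a(i')\le(1-1/m)a(i)+2\omega.\tag{6}$$

Suppose not. Then $l(i')>(1-1/m)a(i)+\omega$ at each of these $n+1$ visits. In particular $l(i')>\omega$, so each visit cancels a cycle and ends by emptying a backward arc. The frozen mean cost of that cycle is less than $-(1-1/m)a(i)$.

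Take potentials for which, before visit $i$, all residual arcs have frozen reduced cost at least $-a(i)$. While this bound holds, a cycle with at most $m$ arcs and mean below $-(1-1/m)a(i)$ consists of arcs of negative reduced cost. Cancelling it creates only residual arcs of positive reduced cost, so the bound persists. Each visit therefore removes a reverse arc of negative reduced cost and creates none. There are at most $n$ reverse arcs, a contradiction.

Applying (6) $m$ times, we find a visit $i$ with

$$l(i)\le a(i)+\omega\le(1-1/m)^m\lambda_k(x)+(2m+1)\omega .$$

By Proposition 1(b) and (c), $\lambda_k$ grows by at most $\omega$ in the rest of the window. Since $(1-1/m)^m\le1/2$, the result follows. $\square$

**Theorem 2** *For regular costs, CCM reaches $f(x)-f^*\le\varepsilon$ within*

$$O\!\left(m^8n^3K^2(n+K)^2\;\kappa^2B^2\,\log(2+R/\varepsilon)\right)$$

*iterations.*

**Proof.** Let $F_i$ and $L_i$ be the values of $f(x)-f^*$ and $\lambda(x)^2/\sigma$ after $i$ windows. Squaring the inequality of Proposition 4 and using (2), we get

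$$L_{i+1}\le\tfrac12L_i+C_2(F_i-F_{i+1}),\qquad C_2=16(m+1)^2\kappa^2T_0 .$$

So $\Psi_i=F_i+L_i/C_2$ satisfies $\Psi_{i+1}\le\Psi_i-L_i/(2C_2)$. By Theorem 1, $\Psi_i\le(C_1+1/C_2)L_i$. Hence

$$\Psi_{i+1}\le\Big(1-\frac1{2(C_1C_2+1)}\Big)\Psi_i .$$

Finally $F_i\le\Psi_i$, and $\Psi_0\le R$ because $\lambda(x^0)\le\|w(x^0)\|_\infty$. Thus $O(T_0C_1C_2\log(2+R/\varepsilon))$ iterations suffice. $\square$

**Discussion.** A power of $\kappa$ is unavoidable, even with a common destination, where $B=1$. Let $s_1$ and $s_2$ each send one unit to $t$, through node $a$ or node $b$. Give the two arcs into $t$ the cost $\kappa\xi^2/2$ and the other four the cost $\xi^2/2$. If $y_1,y_2$ are the amounts sent through $a$, then

$$f-f^*=(y_1-\tfrac12)^2+(y_2-\tfrac12)^2+\kappa(y_1+y_2-1)^2 .$$

Start from $(1,0)$. Descent keeps $|y_1+y_2-1|\le(2\kappa)^{-1/2}$, so an iteration moves one $y_k$ by at most $(2/\kappa)^{1/2}$. Halving the error takes $\Omega(\sqrt\kappa)$ iterations. This is a smooth form of the failure that [18] exhibits for nondifferentiable costs.

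## 5 A Matching Lower Bound

**Proposition 5** *Let $\ell$ be a length function. Let $x^0$ consist of flows on $\ell$-shortest paths and one unit on a path $P_0$ of excess $\eta$. After pushes around residual cycles of total amount $D$, the load $\xi$ satisfies $\langle\ell,\xi^0-\xi\rangle\le\eta D$.*

**Proof.** The quantity $\langle\ell,\xi\rangle-\sum_kr_kd_k(\ell)$ is nonnegative for every flow and equals $\eta$ for $x^0$. This settles the case $D\ge1$.

If $D<1$, the commodity $k$ of $P_0$ still has at least $1-D$ units on every arc of $P_0$. Removing $1-D$ units along $P_0$ leaves a nonnegative flow of value $r_k-(1-D)$, whose cost under $\ell$ is at least that value times $d_k(\ell)$. So the quantity is at least $(1-D)\eta$. $\square$

**Theorem 3** *Every network with $B>1$ has capacities, routable demands and an initial flow such that, for the overload cost, $f(x^0)>0$ and every run of CCM satisfies*

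$$f(x^T)\ge(1-4T/B^2)\,f(x^0)\qquad\text{for all }T.$$

*The data are rational, of encoding length polynomial in $n+K$.*

**Proof.** Take an extreme metric $\ell$ and a path $P_0$, of commodity $k_0$, whose excess is $\eta=\|\ell\|_\infty/B$. Put $\tau=\eta/\|\ell\|_2^2$. The vector

$$v=(\chi_{P_0}-\tau\ell,\,-e_{k_0})$$

is orthogonal to $(\ell,d(\ell))$. Since this ray of $\mathcal C$ is extreme, its orthogonal complement is spanned by the normals $g$ of the tight constraints. These are the $(\chi_P,-e_k)$ with $P$ shortest and the $(e_j,0)$ with $\ell_j=0$.

Write $v=\sum_ga_gg$ in a basis of such normals. Separate the positive and negative coefficients, and define $c$ and $r$ by

$$(c,-r)=\sum_ga_g^+g=v+\sum_ga_g^-g .$$

The first expression shows that $c,r\ge0$ and that $r$ is routable within $c$. So $f^*=0$.

The second expression describes a flow $x^0$ for the same demands, with one unit on $P_0$ and the rest on shortest paths. Its load is $c_j+\tau\ell_j$ where $\ell_j>0$, and at most $c_j$ on the other links. Therefore $w(x^0)=\tau\ell$ and $f(x^0)=\tau\eta/2$. With $\ell$ scaled to integers as in section 3, Cramer's rule bounds the encoding length.

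Let $\Delta=f(x^0)-f(x^T)$. By convexity, Proposition 5 and (2),

$$\Delta\le\tau\langle\ell,\xi^0-\xi^T\rangle\le\tau\eta D\le\tau\eta\sqrt{2T\Delta}.$$

Thus $\Delta\le2\tau^2\eta^2T=4\tau\eta T f(x^0)$, and $\tau\eta=\eta^2/\|\ell\|_2^2\le1/B^2$. $\square$

**Remark 1** The proof uses only (2). The bound holds for every order of the commodities and every choice of cycles, provided that a push of amount $\alpha$ gains at least $\alpha^2/2$.

**Corollary 1** *For a class of networks, the following are equivalent.*

*(a) $B$ is bounded by a polynomial in $m,n,K$.*

*(b) For all regular costs, CCM reaches accuracy $\varepsilon$ in a number of iterations polynomial in $m,n,K,\kappa$ and $\log(2+R/\varepsilon)$.*

*(c) For rational routable instances, CCM halves the overload cost in a number of iterations polynomial in the encoding length of the instance and of $x^0$.*

**Proof.** Theorem 2 shows that (a) implies (b). Next, (b) implies (c) because $\kappa=1$ and $R\le3f(x^0)$. Theorem 3 shows that (c) implies (a). $\square$

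## 6 Polynomial Cases

### 6.1 Networks with a multiflow theorem

For a directed network with a common origin or a common destination, the cut condition is sufficient by the max-flow min-cut theorem. For an undirected graph $G$ with demand graph $H$, it is sufficient for all capacities and demands in each of these cases (see [20, Part VII]):

- $H$ consists of two edges [7], or more generally is a union of two stars;
- $G$ is planar and all terminals lie on one face [16], or each pair lies on one of two given faces [15];
- $G+H$ is planar, or has no $K_5$ minor [21], or, with the edges of $H$ declared odd, has no odd-$K_5$ minor [5].

In all these cases $B=1$ by Proposition 2.

Given a connected graph $F$, an *$F$-metric* is obtained by mapping the nodes of $G$ to those of $F$ and taking distances in $F$. Consider the conditions $\sum_{uv}c_{uv}\mu(u,v)\ge\sum_kr_k\mu(s_k,t_k)$ for such metrics $\mu$. They characterize routability in the following undirected cases:

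- with $F=K_2$ and $K_{2,3}$, when $H$ has at most five nodes or is the union of a triangle and a star [10], and when $G$ is planar and each pair lies on one of three given faces [11];
- with $F=K_2$, $K_{2,3}$, $K_{3,3}$ and $\Gamma_{3,3}$, when $H$ consists of two disjoint triangles [6].

Here $\Gamma_{3,3}$ is obtained by subdividing each edge of $K_{3,3}$ and joining the nine new nodes to one further node. All four graphs have diameter at most 4. By the triangle inequality, the condition for $\mu$ follows from the metric inequality of its restriction to the edges. So $B\le4$ in these cases.

**Theorem 4** *Consider a class of networks with a given polynomial bound on $B$, for instance any of the classes above.*

*(a) Let $c$ and $r$ be integral. Applied to the overload cost, CCM decides routability in polynomial time. For routable demands, it finds a flow with $\xi_j\le c_j+\varepsilon$ on all links, in time polynomial in the input length and $\log(1/\varepsilon)$.*

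*(b) Applied to the delay, CCM reaches accuracy $\varepsilon$ in a number of iterations polynomial in $m,n,K,U,1/(1-\rho)$ and $\log(1/\varepsilon)$.*

**Proof.** Part (b) follows from Theorem 2 and (1).

For (a), start with each commodity on one path. If $r$ is not routable, the inequality of some integral extreme metric $\ell$ with entries at most $(n+K)!$ is violated by at least 1. Every flow then has $\langle\ell,(\xi-c)_+\rangle\ge1$, and so

$$f\ge\varepsilon_0:=\frac1{2n\,((n+K)!)^2}.$$

If $r$ is routable, Theorem 2 gives $f<\min(\varepsilon_0,\varepsilon^2/2)$ after a known polynomial number $T$ of iterations. This separates the two cases and gives the required flow.

It remains to bound the numbers. Each step $\alpha$ equals some $x_{kj}$, or $\lambda_k$, or $\lambda_k+c_j-\xi_j$. Moreover $\lambda_k$ is a signed sum of overloads divided by an integer at most $m$. An iteration therefore multiplies the common denominator by at most $m$. By (2), no flow value changes by more than $\sqrt{2Tf(x^0)}$ in total. All numbers thus have polynomial length. $\square$

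### 6.2 Message routing with two hubs

The delay is strongly convex on its whole domain. This gives one more directed case, which includes all traffic to and from a single gateway in an arbitrary network.

**Proposition 6** *Let a directed network have regular costs with $f_j'(0)>0$ for all $j$. Suppose that the commodities form two groups, each with a common origin or a common destination. Then Theorems 1 and 2 hold with $B$ replaced by 1. In particular the conclusion of Theorem 4(b) holds.*

**Proof.** The proof of Theorem 2 uses $B$ only through (3), so we prove (3). Let $y_1,y_2$ be the total flows of the two groups. For group $i$, use as potentials the $w$-distances from its origin, or minus the distances to its destination. Replace infinite distances by a large constant. The reduced costs $w^i$ are nonnegative. By (4) and the bound on cycles that precedes it, they are at most $2(m-1)\lambda$ on the support of $y_i$.

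Let $\zeta$ be the load of any flow of finite cost, and put $z=\zeta-\xi$. Write $z=z_1+z_2$ with circulations $z_i$ such that $y_i+z_i\ge0$, choosing $\|z_1\|_1$ least. Decompose $z_1$ into cycles that agree with it in sign.

Each such cycle contains an arc with $z_{1j}z_{2j}\ge0$. Otherwise a small multiple of it could be moved from $z_1$ to $z_2$, bringing both closer to zero on every arc of the cycle. On such an arc $|z_{1j}|\le|z_j|$. The cycles therefore have total weight at most $\|z\|_1$, and $\|z_1\|_1+\|z_2\|_1\le(2m+1)\|z\|_1$.

Since $z_i$ is negative only on the support of $y_i$,

$$-\langle w,z\rangle=-\langle w^1,z_1\rangle-\langle w^2,z_2\rangle\le4m^2\lambda\|z\|_1 .$$

By (R1), each $f_j$ is now $\sigma$-strongly convex. So $f(x)$ exceeds the cost of $\zeta$ by at most

$$4m^2\sqrt n\,\lambda\|z\|_2-\tfrac\sigma2\|z\|_2^2\le8m^4n\lambda^2/\sigma .$$

As $n+K\ge2$, this gives (3) with $B=1$. $\square$

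## 7 The Classification of Demand Graphs

Fix a demand graph $H$. Call CCM *polynomial for $H$* if, on all networks of the kind considered with demand graph $H$, the number of iterations to reach accuracy $\varepsilon$ is polynomial in the input length (including $x^0$) and $\log(1/\varepsilon)$. For the delay, the polynomial may also involve $U$ and $1/(1-\rho)$.

**Theorem 5** *CCM is polynomial for $H$ exactly in the following cases.*

*(a) Directed networks, overload cost: all commodities have a common origin, or all have a common destination.*

*(b) Directed networks, delay: the commodities form two groups as in (a).*

*(c) Undirected networks, either cost: $H$ has no three pairwise disjoint edges.*

*In all other cases there are instances that need $2^{\Omega(n)}$ iterations, with data and $\varepsilon$ of encoding length polynomial in $n$. For the delay they have $U=O(1)$ and $\rho\le1/2$.*

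**Proof.** The polynomial cases follow from Theorem 2 and section 6. For (c), note that by the Tutte-Berge formula a graph without three disjoint edges is contained in a union of two stars, a union of a star and a triangle, $K_5$, or two disjoint triangles.

Suppose the conditions fail. König's theorem gives two commodities in case (a), and three in case (b), with distinct origins and distinct destinations. In case (c) we have three disjoint pairs. We number these commodities $q=1,2$ or $q=1,2,3$.

*A doubling gadget.* For $i=0,\dots,p$, take three disjoint arcs $j_i^1,j_i^2,j_i^3$ of length $2^{-i}$. Add the following *connectors* of length zero.

- For $0\le i\le p$, join a new node $u_i$ to the three tails, and the three heads to a new node $v_i$. This gives three *routes of type 1* from $u_i$ to $v_i$.
- For $1\le i\le p$, join a new node $u_i'$ to the tails of $j_{i-1}^3$ and $j_i^1$. Join the head of $j_i^1$ to the tail of $j_i^2$. Join the heads of $j_{i-1}^3$ and $j_i^2$ to a new node $v_i'$. This gives two *routes of type 2* from $u'_i$ to $v'_i$.

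Call this digraph $A_p$. Let $y$ be a real function on its arcs that vanishes on connectors and gives equal values to routes with the same ends. Then $y(j_{i-1}^3)=2y(j_i^3)$ for all $i\ge1$, so

$$y(j_0^3)=2^p\,y(j_p^3).\tag{7}$$

For $q=1,2$ define $\pi_q(v)\in[0,1]$ as follows. If $v$ lies on a route of type $q$, it is the length of that route up to $v$. Put $\pi_1(u_i')=\pi_2(u_i)=1$, and let all remaining values be zero. Along each arc, $\pi_q$ increases by at most the length of the arc, with equality on routes of type $q$.

*Attaching the terminals.* Add the nodes of $H$. For each chosen commodity $q$ and each node $v$ of $A_p$, add an arc $(s_q,v)$ of length $100+\pi_q(v)$ and an arc $(v,t_q)$ of length $100-\pi_q(v)$. Give every other commodity a direct arc of length 300.

An $s_q$-$t_q$ path through another terminal is longer than 200. By the potentials, every other $s_q$-$t_q$ path has length at least 200. So each route of type $q$ extends to a shortest path.

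*Directed networks, overload cost.* Let $\mathcal S$ consist of the $5p+3$ extended routes. Lower the length of $j_p^3$ to zero, and call the resulting lengths $w$. Each path of $\mathcal S$ has excess at most $2^{-p}$. The function $w'\le w$ of Proposition 3 vanishes on the connectors and on $j_p^3$. By (7), $w'(j_0^3)=0$, whereas $w(j_0^3)=1$. Hence $B\ge2^p/(5p+3)$, and Theorem 3 applies with $n=O(p)$.

*Undirected networks, overload cost.* We use a third commodity to replace the orientation, as is done for disjoint paths in [22]. Define a height $h$ on $A_p$:

- $h=0$ at all $u_i,u_i'$ and $h=5$ at all $v_i,v_i'$;
- $h=1,2$ at the tail and head of $j_i^1$ and of $j_i^3$;
- $h=3,4$ at the tail and head of $j_i^2$.

The height increases by at least 1 along each arc. Add this increase to the length of the arc, and forget the orientation. Replace $\pi_1,\pi_2$ by $\pi_1+h,\pi_2+h$, and put $\pi_3=h$. Across any edge, each $\pi_q$ changes in absolute value by at most the new length. Attach the terminals as before, now with edges. Call the resulting lengths $\hat w$; they lie in $[1,300]$.

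Let $\mathcal S$ consist of the extended routes and the following paths of commodity 3:

- $s_3vt_3$ for every node $v$ of $A_p$;
- $s_3uvt_3$ for every connector $(u,v)$;
- $P_0=s_3uvt_3$ for $(u,v)=j_p^3$.

All are shortest except $P_0$, whose excess is $2^{-p}$. Take $w'$ from Proposition 3, and for each arc $(u,v)$ of $A_p$ put

$$y(u,v)=w'(s_3u)+w'(uv)-w'(s_3v).\tag{8}$$

Comparing $s_3uvt_3$ with $s_3vt_3$ shows that $y$ vanishes on the connectors and on $j_p^3$. Routes with the same ends have equal $w'$-length, hence equal $y$-value. By (7), $y(j_0^3)=0$. The same expression evaluated at $\hat w$ equals 1. So $1\le3\|\hat w-w'\|_\infty\le3B2^{-p}$, and Theorem 3 applies again.

*The delay.* Use the last network and the same set $\mathcal S$. In case (b), keep all orientations; the excesses are unchanged. Let $x^0$ send one unit on each path of $\mathcal S$, and let the other demands be zero.

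Put $\theta=1/(1000|\mathcal S|)=\Theta(1/p)$. The equation $c_j/(c_j-\xi_j^0)^2=\theta\hat w_j$ has a solution with $3|\mathcal S|\le c_j\le4/\theta$. Round it to $O(p)$ bits, so that $\|w(x^0)-\theta\hat w\|_\infty\le4^{-p}$. Then $\rho\le1/2$, $U=O(1)$ and $\sigma=\Theta(\theta^2)$.

We first bound the initial error from below. Regard (8) as a linear function of an arbitrary $w'$. By a *difference* we mean $w'(P)-w'(Q)$ for two paths of $\mathcal S$ of the same commodity. Then $y(j_p^3)$ is a difference. Also $y(j_{i-1}^3)-2y(j_i^3)$ is a signed sum of 16 differences, three comparing routes and thirteen for connectors. Multiply by $2^{i-1-p}$ and sum over $i$. This expresses $2^{-p}y(j_0^3)$ as a combination of differences whose coefficients have total absolute value at most 17.

Now $y(j_0^3)=\langle w',g\rangle$, where $g$ has three nonzero entries $\pm1$ and $\langle\hat w,g\rangle=1$. The identity holds for all $w'$, so it is an identity between incidence vectors. We can therefore change the load by $-2^{-p}g/17$ while keeping the demands and changing each path flow by at most one unit. For large $p$ this gives

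$$f(x^0)-f^*\ge\theta2^{-p}/17-O(4^{-p})\ge\theta2^{-p}/20 .$$

On the other hand, let $T$ iterations push a total amount $D$ and gain $\Delta$. By convexity and Proposition 5, for large $p$,

$$\Delta\le(\theta2^{-p}+m4^{-p})D\le2\theta2^{-p}D .$$

With (2), this gives $\Delta=O(4^{-p}T)$. Reaching accuracy $\varepsilon=\theta2^{-p}/40$ thus needs $T=\Omega(2^p/p)$. $\square$

**Remark 2** By Farkas' lemma, Cramer's rule and Proposition 2, $B$ is at most the largest absolute subdeterminant of the flow conservation and capacity constraints. The directed two-commodity network above therefore has exponential subdeterminants. So does the undirected network obtained by forgetting its orientations, since it contains a subdivision of the directed one. Yet this undirected network has $B=1$ by Hu's theorem. Theorem 2 can thus be exponentially better than a bound in terms of subdeterminants.

## 8 Conclusion

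For regular costs with polynomially bounded condition number, minimum mean cycle cancelling is polynomial on a class of networks exactly when the metric index of the class is polynomially bounded. This includes every class with a max-flow min-cut theorem. We have not tried to optimize the polynomial in Theorem 2, and we claim no gain in running time over interior point methods.

The lower bound for an individual network uses the overload cost. For the delay alone we have classified the demand graphs, but Proposition 6 shows that $B$ can overestimate the difficulty of a particular network. A sharp index for that cost remains to be found.
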